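# A One-Potential Proof of the Regret Bounds for Robust Online Learning with Malicious Manipulation and Feedback Delay

Claude

*Autonomous unpublished manuscript*

***Abstract*—Li, Liang, and Tizghadam bound the regret of four online classifiers that face manipulated features and delayed labels. We derive all four bounds, for the same algorithms and step sizes, from one three-line inequality. The inequality concerns a non-negative potential built from the current model and the gradients still awaiting delivery. The argument never compares models more than one round apart, and it needs no reordering of the feedback or counting of overlapping delays. For dynamic delay, it also removes one assumption and the additive $O(1)$ term from the original theorems.**

## I. Introduction

We revisit the analysis of online classification when data generators may alter their features and true labels arrive late. Motivated by network flow classification, Li, Liang, and Tizghadam [1] gave four algorithms for this problem. Their main result is a regret bound for each algorithm [1, Theorems 1–4].

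The difficulty is that a gradient is computed at one model and applied at another. The usual remedy is to bound the distance between the two models by the updates made in between, and then to count those updates. We instead charge each gradient in the round that creates it, and show that its later delivery costs nothing. Our contributions are as follows:

- We give a potential argument for projected gradient descent under arbitrary delays (Lemma 1). It uses only convexity, the triangle and Cauchy–Schwarz inequalities, and the non-expansiveness of projection.
- We obtain the four theorems of [1] by substitution into this lemma. Two of them come out stronger, as Table I shows.

**TABLE I: Comparison with the Guarantees in [1]**

| Algorithm | Data Generator | Delay | Bound Proved Here |
|---|---|---|---|
| `ROLC-NC` | Non-clairvoyant | Static | Same |
| `ROLC-C` | Clairvoyant | Static | Same |
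| `ROLC-NC-D` | Non-clairvoyant | Dynamic | No assumption on undelivered feedback, no $O(1)$ term |
| `ROLC-C-D` | Clairvoyant | Dynamic | As for `ROLC-NC-D`, with $2\sqrt2$ reduced to $2$ |

Sec. II reviews earlier proofs, and Sec. III fixes the model. Secs. IV and V treat static and dynamic delay. Sec. VI discusses the potential, and Sec. VII concludes.

## II. Related Work

### A. Online Learning with Delayed Feedback

Online gradient descent [2] was analyzed under static delay by Langford et al. [3] and under arbitrary delay by Quanrud and Khashabi [4]. The rate $O(\sqrt{T+D_T})$, where $D_T$ is the total delay, is due to [4]. Our contribution is the proof, not this rate. The dynamic-delay analysis in [1] follows the same line as [4]. It splits each update into intermediate models, sums the movement over each waiting period, and counts the intervening gradients in two cases.

The simplest earlier proofs we know are reductions. Joulani et al. [5] order the feedback by arrival, which expresses the regret as an undelayed regret plus a drift term. Ryabchenko et al. [6] streamline this approach in a continuous-time model. It requires a regret bound for the base algorithm, a drift estimate, and an identity relating the reordered delays to $D_T$. It also updates once per gradient, whereas [1] projects once per batch.

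Closest to our bookkeeping is the decomposition of Qiu et al. [7, Lemma 5.1], developed for unconstrained dynamic regret. It retains the batches and weights each movement of the model by the number of outstanding gradients. Applied here, it would still have to be combined with a base regret bound and an estimate of the resulting sums of batch sizes and backlogs. In our proof, one completed square does the work of these separate steps.

Flaspohler et al. [8] reduce delay to optimistic learning, with the negative sum of the outstanding gradients as the hint, and then invoke a regret theorem for optimistic algorithms. The linear term of our potential corresponds to that hint. Bounds that pair each gradient with those outstanding at its creation are also known for dual averaging [9] and follow-the-regularized-leader [10], which are different algorithms from those of [1].

Our potential combines two existing ideas. One is the virtual iterate used for unconstrained asynchronous optimization [11], [12]. The other is the squared backlog used in queueing analysis [13]. We have not found this combination in earlier work.

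### B. Strategic Classification

Dong et al. [14] study online linear classification with both truthful and best-responding agents. They measure *Stackelberg regret*, in which the agents also best respond to the benchmark. Chen et al. [15] show that this notion can be incompatible with regret computed on the observed features. The distinction matters in Sec. III-C.

## III. System Model and Problem Formulation

### A. Classification and Feature Manipulation

In round $t\in\{1,\dots,T\}$, the classifier commits to a model $\mathbf A_t$ in a non-empty closed convex set $\mathcal H\subseteq\mathbb R^{M\times K}$. We use the Frobenius inner product and norm, and assume $\|\mathbf A\|\le Z_{\mathcal H}$ on $\mathcal H$, with $Z_{\mathcal H}>0$. A sample with features $\mathbf x_t$ and label $\mathbf y_t$ presents the features $\hat{\mathbf x}_t$, and the classifier pays $\mathcal C_c(\mathbf A_t,\mathbf y_t,\hat{\mathbf x}_t)$.

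A normal generator presents $\mathbf x_t$. A malicious generator that responds to a model $\mathbf A$ minimizes $\mathbf b^\top\mathbf A^\top\mathbf x+\gamma_g\|\mathbf x-\mathbf x_t\|^2$ over $\mathbf x$, so it presents $\mathbf x_t-\mathbf A\mathbf b/(2\gamma_g)$. It is *clairvoyant* if it responds to $\mathbf A_t$, and *non-clairvoyant* if it sees only older models.

In the non-clairvoyant case, let $f_t(\mathbf A)=\mathcal C_c(\mathbf A,\mathbf y_t,\hat{\mathbf x}_t)$. In the clairvoyant case, let

$$
f_t(\mathbf A)=\begin{cases}\mathcal C_c(\mathbf A,\mathbf y_t,\mathbf x_t)&\text{in a normal round},\\ \mathcal C_c\big(\mathbf A,\mathbf y_t,\mathbf x_t-\mathbf A\mathbf b/(2\gamma_g)\big)&\text{in a malicious round}.\end{cases}
$$

These two functions are called $\mathcal C_c^{(\mathrm n)}$ and $\mathcal C_c^{(\mathrm m)}$ in [1].

### B. Model Updating

Let $\mathbf g_t$ be the subgradient of $f_t$ at $\mathbf A_t$ that the algorithm uses. As in [1], the hypothesis that $f_t$ is $Q$-Lipschitz is understood to give $\|\mathbf g_t\|\le Q$, including on the boundary of $\mathcal H$.

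The feedback of round $u$ arrives in round $u+\tau_u$, where $\tau_u\ge0$ is an integer. We allow $u+\tau_u>T$. Write

$$
\mathcal D_t=\{u:u+\tau_u=t\},\qquad D_T=\sum_{t=1}^T\tau_t,\qquad \tau_{\max}=\max_t\tau_t .
$$

Starting from any $\mathbf A_1\in\mathcal H$, all four algorithms perform

$$
\mathbf A_{t+1}=\Pi\Big(\mathbf A_t-\eta\sum_{u\in\mathcal D_t}\mathbf g_u\Big),\tag{1}
$$

where $\Pi$ is the Euclidean projection onto $\mathcal H$. The algorithms `ROLC-NC` and `ROLC-C` are the case $\tau_t\equiv\tau$, in which the first $\tau$ sums are empty. We use the standard facts that $\Pi$ fixes every point of $\mathcal H$ and that $\|\Pi(\mathbf X)-\Pi(\mathbf Y)\|\le\|\mathbf X-\mathbf Y\|$.

### C. Regret

The quantity bounded in all four proofs of [1] is

$$
\mathrm{Reg}(T)=\sum_{t=1}^Tf_t(\mathbf A_t)-\min_{\mathbf A\in\mathcal H}\sum_{t=1}^Tf_t(\mathbf A).\tag{2}
$$

For clairvoyant generators, this is the Stackelberg regret, as in the first display of the proof of [1, Theorem 2]. The notation of [1, Eq. (1)] could also be read as keeping $\hat{\mathbf x}_t$ fixed in the benchmark. Sec. VI-C shows that the clairvoyant theorems would be false under that reading.

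## IV. Robust Online Classification with Static Delay

### A. Non-Clairvoyant Malicious Data Generators

**Theorem 1.** *Let every $f_t$ be convex and $Q$-Lipschitz on $\mathcal H$. With $\eta=Z_{\mathcal H}\big/\big(Q\sqrt{(\frac14+\tau)T}\big)$, `ROLC-NC` satisfies*

$$
\mathrm{Reg}(T)\le2QZ_{\mathcal H}\sqrt{(1+4\tau)T}.
$$

The proof rests on the following lemma. We state it for arbitrary delays, since this takes no extra work.

**Lemma 1.** *Let every $f_t$ be convex on $\mathcal H$. Suppose that $\sum_{t=1}^T\|\mathbf g_t\|^2\le TV$ and that $\|\mathbf g_t\|^2\le B$ for all $t$. For any delays and any $\eta>0$, update (1) satisfies*

$$
\mathrm{Reg}(T)\le\frac{2Z_{\mathcal H}^2}{\eta}+\frac\eta2\,(TV+2BD_T).\tag{3}
$$

*In particular, for any positive $S\ge TV+2BD_T$, the step size $\eta=2Z_{\mathcal H}/\sqrt S$ gives $\mathrm{Reg}(T)\le2Z_{\mathcal H}\sqrt S$.*

*Proof.* Let $\mathbf A^*$ attain the minimum in (2). Let $\mathcal P_t=\{u:u<t\le u+\tau_u\}$ be the set of rounds whose feedback is pending when round $t$ begins. Set

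$$
\mathbf z_t=\mathbf A_t-\mathbf A^*,\qquad \mathbf p_t=\sum_{u\in\mathcal P_t}\mathbf g_u,\qquad w_t=\sum_{u\in\mathcal P_t}\|\mathbf g_u\|,
$$

and define

$$
\boxed{\ \Phi_t=\|\mathbf z_t\|^2-2\eta\langle\mathbf p_t,\mathbf z_t\rangle+\eta^2w_t^2.\ }
$$

Since $\|\mathbf p_t\|\le w_t$, we have $\Phi_t\ge\|\mathbf z_t-\eta\mathbf p_t\|^2\ge0$. Also, $\Phi_1=\|\mathbf z_1\|^2\le4Z_{\mathcal H}^2$.

Fix $t$, and let $\mathbf G=\sum_{u\in\mathcal D_t}\mathbf g_u$ and $v=\sum_{u\in\mathcal D_t}\|\mathbf g_u\|\ge\|\mathbf G\|$. Each round in $\mathcal P_t\cup\{t\}$ either delivers its feedback now or stays pending, so

$$
\mathbf G+\mathbf p_{t+1}=\mathbf p_t+\mathbf g_t,\qquad v+w_{t+1}=w_t+\|\mathbf g_t\|.\tag{4}
$$

Because $\mathbf A^*,\mathbf A_t\in\mathcal H$, non-expansiveness gives $\|\mathbf z_{t+1}\|\le\|\mathbf z_t-\eta\mathbf G\|$ and $\|\mathbf z_{t+1}-\mathbf z_t\|\le\eta v$. These two bounds and Cauchy–Schwarz give the first line below. The second line uses $\|\mathbf G\|\le v$, and the third uses (4):

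$$
\begin{aligned}
\Phi_{t+1}&\le\|\mathbf z_t-\eta\mathbf G\|^2-2\eta\langle\mathbf p_{t+1},\mathbf z_t\rangle+2\eta^2vw_{t+1}+\eta^2w_{t+1}^2\\
&\le\|\mathbf z_t\|^2-2\eta\langle\mathbf G+\mathbf p_{t+1},\mathbf z_t\rangle+\eta^2(v+w_{t+1})^2\\
&=\Phi_t-2\eta\langle\mathbf g_t,\mathbf z_t\rangle+\eta^2\big(\|\mathbf g_t\|^2+2\|\mathbf g_t\|w_t\big).
\end{aligned}\tag{5}
$$

By convexity, $f_t(\mathbf A_t)-f_t(\mathbf A^*)\le\langle\mathbf g_t,\mathbf z_t\rangle$. Summing (5) and using $\|\mathbf g_t\|w_t\le B|\mathcal P_t|$, we obtain

$$
2\eta\,\mathrm{Reg}(T)\le4Z_{\mathcal H}^2+\eta^2\Big(TV+2B\sum_{t=1}^T|\mathcal P_t|\Big).
$$

Round $u$ belongs to at most $\tau_u$ of the sets $\mathcal P_t$, so the last sum is at most $D_T$. This proves (3), and the final claim follows by substituting $\eta$. □

*Proof of Theorem 1.* Here $D_T=\tau T$. Apply Lemma 1 with $V=B=Q^2$ and $S=Q^2(1+4\tau)T$. □

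### B. Clairvoyant Malicious Data Generators

Let $\kappa$ be the fraction of normal rounds. For Lipschitz constants $Q_n$ and $Q_m$, put

$$
V=\kappa Q_n^2+(1-\kappa)Q_m^2,\qquad B=\max(Q_n^2,\,Q_nQ_m,\,Q_m^2).\tag{6}
$$

**Theorem 2.** *Let $f_t$ be convex on $\mathcal H$, $Q_n$-Lipschitz in normal rounds, and $Q_m$-Lipschitz in malicious rounds. With $V,B$ as in (6) and $\eta=2Z_{\mathcal H}/\sqrt{TV+4T\tau B}$, `ROLC-C` satisfies*

$$
\mathrm{Reg}(T)\le2Z_{\mathcal H}\sqrt{(V+4\tau B)T}.
$$

*Proof.* There are $\kappa T$ normal rounds and $(1-\kappa)T$ malicious rounds, so the constants (6) satisfy the hypotheses of Lemma 1. Take $S=TV+4T\tau B$. □

## V. Extension to Dynamic Feedback Delay

The dynamic-delay step sizes of [1] are defined only when $\tau_{\max}\ge1$, which we therefore assume. If all delays are zero, Sec. IV applies with $\tau=0$. We do not need the assumption $T-|\bigcup_{t=1}^T\mathcal D_t|=O(1)$ made in [1], because $\Phi_{T+1}\ge0$ however much feedback remains pending.

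### A. Non-Clairvoyant Malicious Data Generators

**Theorem 3.** *Let the costs be as in Theorem 1. With $\eta=Z_{\mathcal H}\big/\big(Q\sqrt{T\tau_{\max}/4+D_T}\big)$, `ROLC-NC-D` satisfies*

$$
\mathrm{Reg}(T)\le2Z_{\mathcal H}Q\sqrt{T\tau_{\max}+4D_T}.
$$

*Proof.* Apply Lemma 1 with $V=B=Q^2$ and $S=Q^2(T\tau_{\max}+4D_T)\ge Q^2(T+2D_T)$. □

### B. Clairvoyant Malicious Data Generators

**Theorem 4.** *Let the costs be as in Theorem 2. With $V,B$ as in (6) and $\eta=2Z_{\mathcal H}/\sqrt{T\tau_{\max}V+4BD_T}$, `ROLC-C-D` satisfies*

$$
\mathrm{Reg}(T)\le2Z_{\mathcal H}\sqrt{T\tau_{\max}V+4BD_T}.
$$

*Proof.* Apply Lemma 1 with the constants (6) and $S=T\tau_{\max}V+4BD_T\ge TV+2BD_T$. □

## VI. Discussion

The proofs above do not depend on this section.

### A. Origin of the Potential

Without projection, one can track the virtual iterate $\mathbf A_t-\eta\mathbf p_t$, which applies all pending gradients in advance [11], [12]. Its squared distance to $\mathbf A^*$ is

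$$
\|\mathbf z_t\|^2-2\eta\langle\mathbf p_t,\mathbf z_t\rangle+\eta^2\|\mathbf p_t\|^2 .
$$

With projection, delivering a gradient can increase this quantity. Our potential differs from it only in replacing the norm of the sum, $\|\mathbf p_t\|$, by the sum of the norms, $w_t$. The cost of moving the model while gradients are pending is at most $2\eta^2vw_{t+1}$, which is exactly the cross term of $\eta^2(v+w_{t+1})^2$. This is why no drift term is left to estimate.

### B. Tightness of the Analysis

Inequality (3) can hold with equality for any step size and any delays with $u+\tau_u\le T$ for all $u$. Take $\mathcal H=[-Z_{\mathcal H},Z_{\mathcal H}]$ with $Z_{\mathcal H}=\eta QT/2$, and let $f_t(A)=QA$ and $A_1=Z_{\mathcal H}$. Exactly $t-1-|\mathcal P_t|$ gradients are applied before round $t$, and the projection is never active. Hence $z_t=\eta Q(T-t+1+|\mathcal P_t|)$, and

$$
\mathrm{Reg}(T)=\eta Q^2\Big(\frac{T(T+1)}2+D_T\Big).
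$$

This is the right-hand side of (3) with $V=B=Q^2$.

### C. The Benchmark for Clairvoyant Generators

The following example, in the spirit of [15], shows why (2) is the correct reading of the clairvoyant theorems. Let $\mathcal H=\{(a,0):0\le a\le1\}\subset\mathbb R^{1\times2}$, $\mathbf b=(1,0)^\top$, and $\gamma_g=1/2$. Use the hinge loss without regularization, and let every sample be malicious, with $x_t=1$ and true class 1.

The normal and malicious costs are $1-a$ and $1-a+a^2$, both convex and Lipschitz on $\mathcal H$. The regret (2) equals $\sum_t(a_t-\frac12)^2$. If the benchmark instead keeps the features $\hat x_t=1-a_t$ fixed, the regret equals $\sum_t(1-a_t)^2$. These two regrets sum to at least $T/8$. For bounded delays, the first is $O(\sqrt T)$ by Theorems 2 and 4, so the second grows linearly.

## VII. Conclusion

The four regret bounds of [1] follow from the single-round inequality (5). The same calculation covers static and dynamic delay, out-of-order and simultaneous arrivals, and feedback still missing at the horizon. It holds along every realized sequence, so the features and delays may be chosen adaptively. A natural next question is whether an equally short potential argument handles step sizes that are tuned online.

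## References

[1] Y. Li, B. Liang, and A. Tizghadam, "Robust online learning against malicious manipulation and feedback delay with application to network flow classification," *IEEE Journal on Selected Areas in Communications*, 2021.

[2] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. of ICML*, 2003.

[3] J. Langford, A. Smola, and M. Zinkevich, "Slow learners are fast," in *Proc. of NIPS*, 2009.

[4] K. Quanrud and D. Khashabi, "Online learning with adversarial delays," in *Proc. of NIPS*, 2015.

[5] P. Joulani, A. György, and C. Szepesvári, "Delay-tolerant online convex optimization: Unified analysis and adaptive-gradient algorithms," in *Proc. of AAAI*, 2016.

[6] A. Ryabchenko, I. Attias, and D. M. Roy, "A reduction from delayed to immediate feedback for online convex optimization with improved guarantees," arXiv:2602.02634, 2026.

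[7] H. Qiu, A. Jacobsen, E. Esposito, and M. Zhang, "Parameter-free dynamic regret: Time-varying movement costs, delayed feedback, and memory," arXiv:2602.06902, 2026.

[8] G. Flaspohler, F. Orabona, J. Cohen, S. Mouatadid, M. Oprescu, P. Orenstein, and L. Mackey, "Online learning with optimism and delay," in *Proc. of ICML*, 2021.

[9] Y.-G. Hsieh, F. Iutzeler, J. Malick, and P. Mertikopoulos, "Multi-agent online optimization with delays: Asynchronicity, adaptivity, and optimism," *Journal of Machine Learning Research*, vol. 23, 2022.

[10] A. Ryabchenko, I. Attias, and D. M. Roy, "Capacity-constrained online convex optimization with delayed feedback," arXiv:2606.11711, 2026.

[11] H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, and M. I. Jordan, "Perturbed iterate analysis for asynchronous stochastic optimization," *SIAM Journal on Optimization*, vol. 27, no. 4, 2017.

[12] S. U. Stich and S. P. Karimireddy, "The error-feedback framework: Better rates for SGD with delayed gradients and compressed communication," arXiv:1909.05350, 2019.

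[13] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[14] J. Dong, A. Roth, Z. Schutzman, B. Waggoner, and Z. S. Wu, "Strategic classification from revealed preferences," in *Proc. of ACM EC*, 2018.

[15] Y. Chen, Y. Liu, and C. Podimata, "Learning strategy-aware linear classifiers," in *Proc. of NeurIPS*, 2020.
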